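# A Sharp Homogeneity Threshold for Differentially Private Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that persuades an advertiser while protecting its $n$ users must optimize over $2^n$ databases. Pan, Wu, Xu and Zheng do this in polynomial time when payoffs depend on the database only through a count and the prior is exchangeable. We determine how far exchangeability can be perturbed. Let $H$ be the largest ratio between the prior probabilities of two databases with the same count. Their algorithm remains exactly optimal whenever $H\le\frac{n+1}{n-1}$. For priors given by a circuit with $H\le\frac{n+1}{n-1}+2^{-n}$, under pure differential privacy and exact best responses, it is NP-hard to tell optimal utility $0$ from $1-o(1)$.

At $H=1+O(1/n)$ we settle the complexity of deciding whether their algorithm's output is optimal, for one receiver and fixed rational $e^\epsilon>1$ and $\delta$. With two actions the problem is PSPACE-complete for every $\delta\in[0,1)$. With three actions it is EXP-complete for all sufficiently small $\delta\ge0$. The same instances are solvable in polynomial time without privacy. Privacy therefore makes exact persuasion intractable, with no complexity assumption.

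## 1 Introduction

Consider a platform that sells advertising space shown to $n$ users. The advertiser wants to know how many of them belong to its target group. The platform knows, and commits to a way of disclosing information that makes a purchase as likely as possible. This is Bayesian persuasion [12]. Because each user's type is sensitive, the disclosure must also be differentially private.

Pan, Wu, Xu and Zheng [14] introduced this model and gave a polynomial-time algorithm for it. They require users to be homogeneous in two senses: payoffs depend only on the count of targeted users, and databases with the same count are equally likely. The sender can then use an *oblivious* scheme, which looks only at the count.

The second requirement is needed only because of privacy. Without privacy, the distribution of the count is all that matters about the prior. Real users are never exactly exchangeable, so one would like to drop the requirement, or at least to allow a small constant deviation.

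In this paper we show that neither is possible for exact optimization. The algorithm tolerates a relative deviation of $2/(n-1)$, and hardness begins immediately afterwards.

### 1.1 Outline of Main Results

Payoffs are count-based throughout. The prior is given by a circuit, together with an explicit table of the count distribution. Its *heterogeneity* $H$ is the largest ratio between the probabilities of two databases with equal count. All our lower bounds use one receiver and an exactly binomial count.

Our first main result locates the threshold. Oblivious schemes are optimal whenever $H\le\frac{n+1}{n-1}$ (Theorem 3.1). If this bound is raised by $2^{-n}$, then under pure privacy it is NP-hard to decide whether the advertiser can never be persuaded or can almost always be persuaded. With only oracle access to the prior, this takes $\Omega(2^{n/2})$ queries (Theorem 3.4).

Our second main result concerns two actions and $H\le1+7/n$. Deciding whether the best oblivious scheme can be improved is PSPACE-complete. Under pure privacy, so is the never-or-almost-always question. Both statements hold even for priors whose marginals can all be computed in polynomial time (Theorem 4.3).

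Our third main result is unconditional. With three actions, $H\le1+O(1/n)$ and small $\delta\ge0$, deciding whether the best oblivious scheme can be improved is EXP-complete (Theorem 5.4). It holds even if the sender and receiver have the same payoff.

### 1.2 Related Work

The closest work is [14], whose Lemma 5.4 and Theorem 5.6 treat $H=1$. Their reduction to oblivious schemes extends a theorem of Schmutte and Yoder [17] for aligned payoffs and exchangeable priors. Ghosh, Roughgarden and Sundararajan [7] justify obliviousness for a user who takes the worst case over priors with a given count distribution. They also show that their universal optimality theorem fails for priors over databases. We know of no earlier computational lower bound for the count-based problem of [14] or [17].

Another line of work studies complexity. Dughmi and Xu [4] show that persuasion is tractable for i.i.d. actions and #P-hard for independent, non-identical ones, with no privacy constraint. Computing the optimal composition of private mechanisms is #P-complete [13], and verifying the privacy of Boolean programs is PSPACE-complete [2]. These last two results concern the analysis of given mechanisms.

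Our proofs borrow several ideas. Theorem 3.1 combines Strassen's coupling theorem [18] with the spectral expansion bound of Tanner [19] and Haemers [8]. The PSPACE reduction starts from constraint logic [9, 20]. The matching upper bound uses the familiar iteration of the privacy constraint for binary outputs (see [3]), closure problems [10, 16] and parallel matching [6]. The EXP reduction uses succinct circuits [15], and is inspired by Itai's simulation of linear programs by two-commodity flows [11]. Our contribution is to realize these structures in an almost uniform prior, with payoffs that see only the count.

## 2 Model and Preliminaries

### 2.1 Basic Setting

A state is a database $\theta\in\{0,1\}^n$ with $n\ge3$. Its *count* is $|\theta|=\sum_i\theta_i$, and the *level* $L_\omega$ is the set of states of count $\omega$. We write $\theta\lessdot\theta'$ if $\theta'$ is obtained from $\theta$ by changing one $0$ to $1$, and call such states adjacent. A set $U$ is an *up-set* if $\theta\in U$ and $\theta\lessdot\theta'$ imply $\theta'\in U$.

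For a prior $\mu$, let $p_\omega=\mu(L_\omega)$. Let $\mu_\omega$ be the conditional distribution on $L_\omega$, taken to be uniform if $p_\omega=0$. The prior has *binomial counts* if $n=2\ell+1$ and $p_\omega=2^{-n}\binom n\omega$. In that case $p_\ell=p_{\ell+1}$.

The receiver chooses an action $a$ from a finite set. The receiver gets $u(a,|\theta|)$ and the sender gets $v(a,|\theta|)$. Ties are broken for the sender.

Fix rational constants $\lambda=e^\epsilon>1$ and $\delta\in[0,1)$. Constants in $O(\cdot)$ may depend on $\lambda$. A signaling scheme $\pi$ is *private* [5] if
$$\pi(W\mid\theta)\le\lambda\,\pi(W\mid\theta')+\delta\tag{1}$$
for every set $W$ of signals and every ordered pair of adjacent states. The case $\delta=0$ is *pure* privacy. The scheme is *oblivious* if $\pi(\cdot\mid\theta)$ depends only on $|\theta|$.

### 2.2 Sender's Objective

Merging signals preserves privacy, so signals may be taken to be action recommendations. Write $\bar\pi(a\mid\omega)=\mathbb E_{\theta\sim\mu_\omega}\pi(a\mid\theta)$. Over private schemes, the sender solves
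$$\max\ \sum_{\omega,a}p_\omega\bar\pi(a\mid\omega)v(a,\omega)\quad\text{s.t.}\quad\sum_\omega p_\omega\bar\pi(a\mid\omega)\big(u(a,\omega)-u(a',\omega)\big)\ge0\quad\forall a,a'.\tag{2}$$
The constraints express *obedience*. When $u=v$ they can be dropped, since replacing recommendations by best responses cannot lower the payoff.

Let $\mathrm{OPT}$ be the value of (2), and $\mathrm{OBL}$ its value over oblivious private schemes. Both $\mathrm{OBL}$ and the optimum without privacy are values of linear programs of polynomial size.

An instance consists of tables for $p,u,v$, an integer $Z$, and a Boolean circuit computing the integer $Z\mu(\theta)$. Consistency of the circuit with $p$, and any stated restriction on $\mu$, are promises. The problem **Improve** asks whether $\mathrm{OPT}>\mathrm{OBL}$.

### 2.3 Heterogeneity and Couplings

The *heterogeneity* $H(\mu)$ is the least $R\ge1$ such that $\mu(\theta)\le R\mu(\theta')$ whenever $|\theta|=|\theta'|$. We put
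$$R_n=\frac{n+1}{n-1},\qquad\tau=8^{-n}.$$
Distributions $\nu$ on $L_\omega$ and $\nu'$ on $L_{\omega+1}$ are *linked* if they have a coupling supported on pairs $\theta\lessdot\theta'$.

**Lemma 2.1.** *The distributions $\nu,\nu'$ are linked if and only if $\nu(U)\le\nu'(U)$ for every up-set $U$. If they are linked and $\pi$ is private, then $\mathbb E_\nu\pi(\cdot\mid\theta)$ and $\mathbb E_{\nu'}\pi(\cdot\mid\theta')$ satisfy (1) in both directions.*

The first statement is Strassen's theorem [18] for a finite poset. The second follows by averaging (1) over the coupling.

## 3 The Threshold of Tractability

We first extend the algorithm of [14] to $H\le R_n$, and then show that this bound is best possible unless P = NP. Proofs are in Appendix A.

### 3.1 Warm-up: Below the Threshold

**Theorem 3.1.** *If payoffs are count-based and $H(\mu)\le R_n$, then $\mathrm{OPT}=\mathrm{OBL}$. This also holds with several receivers. Hence Theorem 5.6 of [14] remains true with exchangeability replaced by $H(\mu)\le R_n$ and its other assumptions unchanged.*

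The graph between two consecutive levels expands just enough to keep $\mu_\omega$ and $\mu_{\omega+1}$ linked.

### 3.2 Utility Gaps Above the Threshold

For a prior with binomial counts, define
$$\Delta(\mu)=\max_{U\text{ up-set}}\big(\mu_\ell(U)-\mu_{\ell+1}(U)\big)\ge0.$$
Two games detect whether this quantity is positive.

**Definition 3.2.** Let $\kappa=\frac{\lambda-1}{\lambda+1}$. Both games have actions $\{0,1\}$, and unspecified payoffs are zero.

- In the *selling game*, $v(a,\omega)=a$, $u(1,\ell+1)=1$ and $u(1,\ell)=-\lambda-\kappa\tau$.
- In the *aligned game*, $v=u$, $u(1,\ell+1)=1$ and $u(1,\ell)=-\lambda$.

**Lemma 3.3.** *Let $\mu$ have binomial counts.*

*(a) In the selling game with $\delta=0$, we have $\mathrm{OBL}=0$. If $\Delta(\mu)=0$ then $\mathrm{OPT}=0$. If $\Delta(\mu)\ge\tau$ then $\mathrm{OPT}\ge1-O(n^{-1/2})$.*

*(b) In the aligned game with any $\delta\in[0,1)$, $\mathrm{OPT}>\mathrm{OBL}$ if and only if $\Delta(\mu)>0$.*

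Let **Gap** be the problem of distinguishing $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1-O(n^{-1/2})$ in the selling game with $\delta=0$.

**Theorem 3.4.** *Consider one receiver, two actions, and priors with binomial counts and $H(\mu)\le R_n+2^{-n}$. Then Gap is NP-hard, and Improve is NP-hard for every $\delta\in[0,1)$. If $\mu$ is available only through an evaluation oracle, bounded-error randomized algorithms for either problem need $\Omega(2^{n/2})$ queries.*

Hardness of Gap also applies to running a scheme. When $\mathrm{OPT}=0$, a private obedient scheme never recommends buying. So an efficient sampler for a private obedient scheme earning a $1/\mathrm{poly}(n)$ fraction of $\mathrm{OPT}$ would solve Gap when run on uniformly random states.

## 4 Complexity with Two Actions

To go beyond NP, we hide an exponentially large graph in the prior. Proofs are in Appendix B.

### 4.1 Hiding a Graph in an Almost Uniform Prior

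Let $Q_r$ be the cube graph on $\{0,1\}^r$. Set $\ell=20r$ and $n=2\ell+1$.

Read a state from the left in pairs of bits. Its running *height* is the number of pairs $11$ minus the number of pairs $00$ read so far. Stop when the height reaches $-1$ or $2$, or after $r$ pairs. The *cell* of the state is the set of all states that begin with the prefix read. Cells partition $\{0,1\}^n$, and each has a final height in $\{-1,0,1,2\}$.

For $x\in\{0,1\}^r$, let $[x]$ be obtained by writing $01$ for each $0$ and $10$ for each $1$. There are four kinds of cells.

- The *vertex cell* $x$ has prefix $[x]$.
- For an edge $e=\{x,x'\}$ of $Q_r$, the *edge cell* $e$ has as its prefix the bitwise OR of $[x]$ and $[x']$.
- Any other cell of height at most $0$ is a *bottom* cell.
- Any other cell of height at least $1$ is a *top* cell.

**Lemma 4.1.** *(a) Suppose $\theta\lessdot\theta'$ lie in different cells $c,c'$. Then $c$ is a bottom cell, or $c'$ is a top cell, or $(c,c')=(x,e)$ with $x\in e$.*

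*(b) Let $\ell\le\omega\le\ell+4$. If $c=c'$, or $(c,c')=(x,e)$ with $x\in e$, then the uniform distributions on $c\cap L_\omega$ and $c'\cap L_{\omega+1}$ are linked.*

Define
$$\rho_j(c)=\frac{|c\cap L_{\ell+j}|}{|L_{\ell+j}|},\qquad q(c)=\frac{\rho_0(c)+\rho_1(c)}2\ge2^{-n}.$$
Let $s_0,\dots,s_J$ be functions on cells with $\sum_cs_j(c)=0$ and $|s_j(c)|\le n$. We define a prior $\mu^s$ with binomial counts. Conditional on level $\ell+j$, for $0\le j\le J$, cell $c$ has mass $q(c)+\tau s_j(c)$, spread uniformly over $c\cap L_{\ell+j}$. All other levels are uniform.

**Lemma 4.2.** *For large $r$, $H(\mu^s)\le1+7/n$ if $J=1$, and $H(\mu^s)\le1+C/n$ if $J=5$. Here $C$ is an absolute constant.*

When $s=0$, each cell has the same mass on the chosen levels, so a coupling can stay inside the cells. The perturbation $s$ then prescribes what must move between cells. The stopping rule keeps every prefix nearly balanced, which is why equalizing the masses costs only $O(1/n)$.

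### 4.2 PSPACE-Completeness

**Theorem 4.3.** *With one receiver and two actions, $\mathrm{OPT}$ can be computed in polynomial space. For priors with binomial counts and $H(\mu)\le1+7/n$, Gap is PSPACE-complete, and so is Improve for every $\delta\in[0,1)$. Hardness holds even if $\mu$ is given by a branching program that reads $\theta_1,\dots,\theta_n$ once, in order.*

For such a prior, dynamic programming computes the probability of any partial assignment, jointly with any count, in polynomial time. The hardness therefore does not come from computing marginals.

## 5 Complexity with Three Actions

With two actions, privacy constraints between cells act like a single flow. A third action yields four flows tied by one linear relation, and this relation lets us copy values. Proofs of the lemmas are in Appendix C.

### 5.1 A Game on Six Levels

The actions are $1,2,3$. A *table* $P$ has an entry $P(a\mid j)$ for each action $a$ and each row $j\in\{0,\dots,5\}$. Row $j$ stands for level $\ell+j$. Consider nine linear forms:
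$$\begin{aligned}
\gamma_1(P)&=P(2\mid0)-\lambda P(2\mid1),&\gamma_2(P)&=P(3\mid1)-\lambda P(3\mid2),\\
\gamma_3(P)&=P(2\mid3)-\lambda P(2\mid4),&\gamma_4(P)&=P(3\mid4)-\lambda P(3\mid5),\\
\gamma_{5+j}(P)&=P(1\mid j+1)-\lambda P(1\mid j)&&(0\le j\le4).
\end{aligned}$$
Each inequality $\gamma_i\le\delta$ is a privacy constraint. Write
$$\Gamma(P)=\sum_{i=1}^9\gamma_i(P)=\sum_{a,j}w(a,j)P(a\mid j).$$
Set $u(a,\ell+j)=v(a,\ell+j)=w(a,j)/p_{\ell+j}$, with zero payoffs on other levels. A scheme $\pi$ then earns $\Gamma(\bar\pi)$.

Let $V=\{y\in\mathbb R^4:y_1+y_2=y_3+y_4\}$, and write $y_0=y_1+y_2$. For $y\in V$, define a table $g^y$ whose first three rows are:

| $j$ | action 1 | action 2 | action 3 |
|---|---|---|---|
| 0 | $-y_0/\lambda$ | $\lambda y_1$ | $y_0/\lambda-\lambda y_1$ |
| 1 | $-y_0$ | $y_1$ | $y_2$ |
| 2 | $-\lambda y_0$ | $\lambda y_0-y_2/\lambda$ | $y_2/\lambda$ |

Rows $3,4,5$ are $\lambda^3$ times these rows, with $y_3,y_4$ in place of $y_1,y_2$. Let $\Lambda_j(y)=\sum_aw(a,j)g^y(a\mid j)$.

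**Lemma 5.1.** *(a) On tables with zero row sums, $\gamma=(\gamma_1,\dots,\gamma_9)$ maps onto $\mathbb R^9$ and has kernel $\{g^y:y\in V\}$.*

*(b) The forms $\Lambda_0,\dots,\Lambda_5$ span the dual space $V^*$.*

*(c) There is $\delta_0=\delta_0(\epsilon)>0$ with the following property. For $0\le\delta\le\delta_0$, some oblivious scheme $P$ with positive entries has $\gamma_i(P)=\delta$ for all $i$, and satisfies every other inequality (1) with $W\ne\emptyset$ strictly. In particular, $\mathrm{OBL}=9\delta$.*

### 5.2 From Edge Splitting to Persuasion

Let $\xi_i\in V^*$ be the form $y\mapsto y_i$. Up to scaling, the only linear relation among these four forms is $\xi_1+\xi_2=\xi_3+\xi_4$.

A *splitting instance* is a graph $G$ with edge colors $\chi(e)\in\{1,2,3,4\}$ and vertex demands $B_x\in V^*$. A *splitting* gives the two ends of each edge $e$ nonnegative shares $z_{x,e}$ that sum to one. The instance is *feasible* if some splitting satisfies
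$$\sum_{e\ni x}z_{x,e}\,\xi_{\chi(e)}=B_x\qquad\text{for every vertex }x.\tag{3}$$
It is *balanced* if $\sum_xB_x=\sum_e\xi_{\chi(e)}$.

**Lemma 5.2.** *Feasibility is EXP-hard for balanced instances in which $G$ is a subgraph of $Q_r$ of maximum degree at most four, the demands come from a fixed finite set of rational forms, and $G,\chi,B$ are described by a circuit.*

By Lemma 5.1(b), we can fix a rational linear map $\Phi:V^*\to\mathbb R^6$ with $\sum_j\Phi(\beta)_j\Lambda_j=\beta$ for all $\beta$. Given an instance as in Lemma 5.2, put
$$s_j(x)=\Phi(B_x)_j,\qquad s_j(e)=-\Phi(\xi_{\chi(e)})_j$$
on the vertices and edges of $G$, and $s_j=0$ on all other cells. Balance gives $\sum_cs_j(c)=0$. Also $s_j(c)=O(1)$, so $\mu^s$ is defined for large $r$.

**Lemma 5.3.** *For $0\le\delta\le\delta_0$ and large $r$, the six-level game with prior $\mu^s$ has $\mathrm{OPT}=\mathrm{OBL}$ if and only if the splitting instance is feasible.*

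**Theorem 5.4.** *Fix rationals $e^\epsilon>1$ and $0\le\delta\le\delta_0(\epsilon)$. Improve is EXP-complete for one receiver, three actions, $u=v$, and priors with binomial counts and $H(\mu)\le1+C/n$. Consequently, for some $c>0$, no deterministic algorithm solves it in time $O(2^{N^c})$ on inputs of length $N$.*

*Proof.* Program (2) is a linear program of exponential size, which gives membership. Hardness follows from Lemmas 4.2, 5.2 and 5.3, since EXP is closed under complement. The prior $\mu^s$ takes polynomially many rational values of polynomial length, so its common denominator and circuit can be produced in polynomial time. The last claim follows from the time hierarchy theorem. ∎

## 6 Conclusion

The exact algorithm of [14] extends to heterogeneity $\frac{n+1}{n-1}$, and NP-hardness sets in within $2^{-n}$ of this value. At heterogeneity $1+O(1/n)$, with three actions and small $\delta$, no polynomial-time exact algorithm exists.

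The lower bounds concern exact optimality or exact obedience, and at this heterogeneity some such precision is necessary. For bounded payoffs, symmetrizing the prior changes the objective and obedience expressions in (2) by only $O(H-1)$.

Our hard payoffs are not monotone in the count, and monotone payoffs may tolerate more heterogeneity. We also leave open the three-action problem for large $\delta$, and the least heterogeneity at which PSPACE-hardness and EXP-hardness begin.

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.1

Fix $\omega<n$, and let $M$ be the incidence matrix of $\lessdot$ between $L_\omega$ and $L_{\omega+1}$. Then $MM^\top$ is $(n-\omega)I$ plus the adjacency matrix of the Johnson graph. Its eigenvalues are $(\omega+1-i)(n-\omega-i)$ for $0\le i\le\min\{\omega,n-\omega\}$, and the eigenspace for $i=0$ consists of the constants [1]. Every other eigenvalue is therefore at most $\zeta$ times the largest, where
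$$\zeta=1-\frac n{(\omega+1)(n-\omega)}\le1-\frac{4n}{(n+1)^2}=R_n^{-2}.$$

Let $U$ be an up-set that contains an $\alpha$ fraction of $L_\omega$ and a $\beta$ fraction of $L_{\omega+1}$. For $\theta'\in L_{\omega+1}$, let $h(\theta')$ be the fraction of its lower neighbors that lie in $U$. Under the uniform distribution, $\mathbb Eh=\alpha$, and the eigenvalue bound gives $\mathbb Eh^2\le\alpha^2+\zeta\alpha(1-\alpha)$. Since $h$ vanishes outside $U$, Cauchy–Schwarz gives $\alpha^2\le\beta\,\mathbb Eh^2$. Hence
$$\alpha(1-\beta)\le\zeta\,\beta(1-\alpha).$$

Let $m,m'$ be the minimum densities of $\mu_\omega,\mu_{\omega+1}$ relative to the uniform distributions. Then
$$\mu_\omega(U)\big(1-\mu_{\omega+1}(U)\big)\le R_n^2mm'\alpha(1-\beta)\le mm'\beta(1-\alpha)\le\mu_{\omega+1}(U)\big(1-\mu_\omega(U)\big).$$
So $\mu_\omega(U)\le\mu_{\omega+1}(U)$, and the two distributions are linked.

By Lemma 2.1, if $\pi$ is private then the oblivious scheme $\bar\pi$ is private. It has the same objective value and obedience constraints. With several receivers, average the joint signal in the same way and apply Lemma 2.1 to each receiver's signal. The algorithm of [14] solves the oblivious program, which depends on the prior only through $p$. ∎

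### A.2 Proof of Lemma 3.3

Write $f(\theta)=\pi(1\mid\theta)$ and $\bar f_\omega=\mathbb E_{\mu_\omega}f$.

**Upper bounds.** If $\pi$ is private, and either $\pi$ is oblivious or $\Delta(\mu)=0$, then $\bar f_{\ell+1}\le\lambda\bar f_\ell+\delta$.

In the selling game, obedience requires $\bar f_{\ell+1}\ge(\lambda+\kappa\tau)\bar f_\ell$. With $\delta=0$ this forces $\bar f_\ell=0$. Then $f$ vanishes somewhere, and by pure privacy it vanishes everywhere.

In the aligned game, the payoff is $p_\ell(\bar f_{\ell+1}-\lambda\bar f_\ell)\le\delta p_\ell$. The oblivious scheme $f=\delta\mathbf 1_{L_{\ell+1}}$ attains this bound.

**Lower bounds.** Let $U$ attain $\Delta(\mu)$. Put $z=\frac1{\lambda(\lambda+1)}$ on $U$ and $z=\frac1{\lambda+1}$ elsewhere. Define
$$f=z\ \text{ on }L_\ell,\qquad f=\lambda z\ \text{ on }L_{\ell+1},\qquad f=1-\frac{\lambda^{2-j}}{\lambda+1}\ \text{ on }L_{\ell-j}\cup L_{\ell+1+j}\quad(j\ge1).$$

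Pure privacy for adjacent values $t\le t'$ means $t'\le\lambda t$ and $1-t\le\lambda(1-t')$. The first inequality implies the second when $t\le\frac1{\lambda+1}$. The second implies the first when $t\ge\frac1{\lambda+1}$.

Within levels $\ell-1,\dots,\ell+2$, the smaller of two adjacent values is at most $\frac1{\lambda+1}$, and their ratio is $1$ or $\lambda$. Between levels $\ell$ and $\ell+1$ this uses that $U$ is an up-set. Farther out, values are at least $\frac1{\lambda+1}$, and $1-f$ changes by a factor $\lambda$ per level. So $f$ is purely private.

Direct calculation gives
$$\bar f_{\ell+1}-\lambda\bar f_\ell=\kappa\,\Delta(\mu).$$
If $\Delta(\mu)\ge\tau$, the receiver in the selling game therefore buys on signal $1$. The other signal has probability $O(n^{-1/2})$, because $\max_\omega p_\omega=O(n^{-1/2})$ and $1-f$ decays geometrically away from the middle levels.

In the aligned game, $(1-\delta)f+\delta\mathbf 1_{L_{\ell+1}}$ is private and earns $p_\ell\big(\delta+(1-\delta)\kappa\Delta(\mu)\big)$. ∎

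### A.3 Proof of Theorem 3.4

Let $\varphi$ be a Boolean formula on $r$ variables. Set $\ell=r+1$, so that $n=2r+3$.

Start with the following prior $\nu$ with binomial counts. On each of the levels $\ell$ and $\ell+1$, the first bit is fair, and the state is uniform given that bit. Other levels are uniform. Relative to uniform, the densities on the two middle levels are $\frac n{2\ell}$ and $\frac n{2\ell+2}$. Thus $H(\nu)=R_n$, and $\Delta(\nu)=0$ by Appendix A.1.

For each satisfying assignment $x$, move conditional mass $\tau$ from the state $010[x]$ to the state $100[x]$, where $[x]$ is the encoding of Section 4.1. Both states lie in $L_\ell$. Call the result $\mu$. It has a circuit of polynomial size. All conditional probabilities under $\nu$ are at least $2^{-n}$, so
$$H(\mu)\le R_n\frac{1+4^{-n}}{1-4^{-n}}\le R_n+2^{-n}.$$

If $\varphi$ is unsatisfiable, then $\mu=\nu$. Otherwise the up-set $\{\theta_1=1\}$ shows that $\Delta(\mu)\ge\tau$. Lemma 3.3 gives both hardness claims.

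Each value of $\mu$ depends on at most one value of $\varphi$. Distinguishing the zero function from a function with one uniformly random satisfying assignment takes $\Omega(2^r)=\Omega(2^{n/2})$ queries. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.1

(a) Since the cells differ, the flipped bit lies in the prefix of $c$. From its pair onward, the running height of $\theta'$ exceeds that of $\theta$ by one. If $c$ has height $1$ or $2$, then $\theta'$ reaches $2$ without first reaching $-1$, so $c'$ is a top cell. If $c$ is a vertex cell, the flip turns one pair into $11$, which gives an incident edge cell. In every other case $c$ is a bottom cell.

(b) If $c=c'$, flip a uniformly random $0$ outside the prefix. If $(c,c')=(x,e)$, flip the bit in which the prefixes differ. By symmetry, both operations carry the first uniform distribution to the second. ∎

### B.2 Proof of Lemma 4.2

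Suppose $c$ has a prefix of $k$ pairs and height $d$. The prefix contains $k+d$ ones, so
$$\rho_j(c)=\binom{n-2k}{\ell+j-k-d}\Big/\binom n{\ell+j}.$$
Put $m=\ell+1-k\ge19r+1$. Then
$$\frac{\rho_{j+1}(c)}{\rho_j(c)}=\frac{m-j+d}{m+j-d}\cdot\frac{\ell+1+j}{\ell+1-j}=1+O(1/n)\qquad(0\le j\le4),$$
with an absolute constant. Relative to uniform, the density of $\mu^s_{\ell+j}$ on $c$ is $q(c)/\rho_j(c)$ up to a factor $1\pm n4^{-n}$. This proves the claim for $J=5$.

For $J=1$, we have $q/\rho_0=\frac m{m-d}$ and $q/\rho_1=\frac m{m+d}$. Since $-1\le d\le2$, the ratio between two such values on the same level is at most
$$1+\frac3{19r-1}=1+\frac{120/19+o(1)}n.$$
As $120/19<7$, the claim follows. ∎

### B.3 Proof of Theorem 4.3: Hardness

Van der Zanden [20, Theorem 9] shows that reconfiguration in nondeterministic constraint logic is PSPACE-complete on cubic graphs of constant bandwidth. His reduction also supplies the layout. Use one bit for the orientation of each edge, in layout order. This shows that the following problem is PSPACE-complete for some constant $b$.

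> A set $S\subseteq\{0,1\}^r$ is given by constraints, each involving at most $b$ consecutive coordinates. Given distinct $x_0,x_1\in S$, are they connected in the subgraph $G$ of $Q_r$ induced by $S$?

By padding we may assume that $r$ is large. Take $J=1$ and $s_1=0$. On the vertices and edges of $G$, set
$$s_0(x)=\deg_G(x)+\mathbf 1[x=x_0]-\mathbf 1[x=x_1],\qquad s_0(e)=-2,$$
and let $s_0=0$ elsewhere. These values sum to zero.

**Connected case.** Fix a simple path from $x_0$ to $x_1$. On each path edge $e$, put $z_{x,e}=2$ at the earlier end and $0$ at the later end. On every other edge of $G$, put $1$ at both ends. Then $\sum_{e\ni x}z_{x,e}=s_0(x)$.

Using Lemma 4.1(b), couple mass $\tau z_{x,e}$ from $x\cap L_\ell$ to $e\cap L_{\ell+1}$. Every cell now has equal remaining mass on the two levels, and this mass can be coupled within the cell. So $\Delta(\mu^s)=0$.

**Disconnected case.** Let $K$ be the component of $x_0$. Let $U$ be the union of the top cells, the vertex cells in $K$, and the cells of all edges of $Q_r$ that meet $K$. It is an up-set by Lemma 4.1(a), and
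$$\mu^s_\ell(U)-\mu^s_{\ell+1}(U)=\tau\Big(1+\sum_{x\in K}\deg_G(x)-2|E(K)|\Big)=\tau.$$
Lemmas 3.3 and 4.2 now give hardness, since PSPACE is closed under complement.

**Representation.** The value $\mu^s(\theta)$ can be found in one left-to-right pass with $O(\log n)$ bits of memory. We store the count, the length and height of the prefix, the position of a pair $11$, the last $2b$ decoded coordinates, and a running total for $\deg_G$. A constant number of flags record the kind of cell, membership in $G$, and agreement with $x_0$ and $x_1$. This gives a branching program of polynomial size. ∎

### B.4 Proof of Theorem 4.3: Membership

**Extreme points.** Let
$$T(t)=\min\Big\{\lambda t+\delta,\ 1-\frac{1-\delta-t}\lambda\Big\}.$$
This is an increasing bijection of $\mathbb R$ with one breakpoint, $t^*=\frac{1-\delta}{\lambda+1}$, and $T(t)>t$ on $(0,1)$. Private schemes form the polytope $F$ of functions $f:\{0,1\}^n\to[0,1]$ with $f(\theta)\le T(f(\theta'))$ for all ordered adjacent pairs.

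Let $f$ be an extreme point. Join two adjacent states if one value is $T$ of the other. We claim that each component takes a value in $\{0,1,t^*\}$.

Otherwise its values are $T^{h(\theta)}(t)$ for some $t\in(0,1)$ and uniquely determined integers $h(\theta)$. Move $t$ slightly in either direction. Since $t^*$ is avoided, all values in the component move affinely. Tight constraints stay tight and strict ones stay strict, contradicting extremality.

Thus each value of $f$ is $T^j(\beta)$ for some $\beta\in\{0,1,t^*\}$ that is itself a value of $f$. The cube has diameter $n$, so all values lie in $[T^{-n}(\beta),T^n(\beta)]$, and we may take $|j|\le n$. All extreme points therefore take values in one explicit set $\{0=t_0<\dots<t_k=1\}$ of $O(n)$ rationals of polynomial length.

**Linear objectives.** To maximize $\sum_\theta\phi(\theta)f(\theta)$ over $F$, create a node $(\theta,i)$ for each statement "$f(\theta)\ge t_i$" with $i\ge1$. Give it weight $\phi(\theta)(t_i-t_{i-1})$. Draw an arc from $(\theta,i)$ to $(\theta,i-1)$. For each neighbor $\theta'$, also draw an arc to $(\theta',i')$, where $i'$ is least with $T(t_{i'})\ge t_i$. Omit arcs to index $0$. Sets of nodes closed under the arcs correspond exactly to members of $F$ with values in $\{t_0,\dots,t_k\}$.

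Scale the weights to integers. Replace each node by as many copies as the absolute value of its weight. Join each copy of a positive node to all copies of the negative nodes reachable from it. By the deficiency form of Hall's theorem, the maximum weight of a closed set is the total positive weight minus the maximum matching size.

For the objectives used below, this bipartite graph has $2^{\mathrm{poly}(N)}$ vertices, where $N$ is the input length. Its adjacency relation is in PSPACE by Savitch's theorem. Bipartite perfect matching has uniform circuits of polylogarithmic depth and quasi-polynomial size [6, Theorem 3.1], so it is decidable in polylogarithmic space. Maximum matching size reduces to it by adding dummy vertices. Hence the maximum over $F$ is computable in $\mathrm{poly}(N)$ space.

**Obedience.** Put $d(\theta)=u(1,|\theta|)-u(0,|\theta|)$. The two obedience constraints together say that
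$$o(f):=\mathbb E_\mu[fd]-\max\{0,\mathbb E_\mu d\}\ge0.$$
By linear programming duality,
$$\mathrm{OPT}=\min_{\eta\ge0}\ \max_{f\in F}\ \big(\text{payoff}(f)+\eta\,o(f)\big).$$
The inner maximum is an upper envelope of lines in $\eta$ whose coefficients have polynomial length. Its minimum is attained at $0$ or at a crossing of two lines, hence at a rational of polynomial length. We enumerate all such rationals in polynomial space. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Lemma 5.1

(a) Each $g^y$ has zero row sums and satisfies $\gamma(g^y)=0$. Conversely, let $g$ have these properties, and set
$$y=\big(g(2\mid1),\ g(3\mid1),\ \lambda^{-3}g(2\mid4),\ \lambda^{-3}g(3\mid4)\big).$$
Row $1$ and the forms $\gamma_5,\dots,\gamma_9$ give $g(1\mid j)=-\lambda^{j-1}(y_1+y_2)$. Row $4$ then gives $y\in V$. The forms $\gamma_1,\dots,\gamma_4$ and the row sums determine the remaining entries, so $g=g^y$. The kernel has dimension $3$ in a space of dimension $12$, so $\gamma$ is onto.

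(b) Each $\gamma_i$ vanishes on $g^y$. So only the forms that involve both rows $j$ and $j+1$ contribute to $\Lambda_0+\dots+\Lambda_j$, through their terms in row $j$. This gives
$$\Lambda_0=y_0+\lambda y_1,\qquad\Lambda_0+\Lambda_1+\Lambda_2=\lambda^2y_0,\qquad\Lambda_0+\dots+\Lambda_3=\lambda^3y_0+\lambda^4y_3.$$
These span $V^*$, because $y_0,y_1,y_3$ are coordinates on $V$.

(c) First let $\delta=0$. Let $P^*$ have rows $\frac{(0,1,\lambda)}{\lambda+1}$ for $j\in\{1,4\}$ and $\frac{(0,\lambda,1)}{\lambda+1}$ otherwise. It is private and $\gamma(P^*)=0$. Put $P^0=P^*-\alpha g^{(1,1,1,1)}$ for a small $\alpha>0$. Then $\gamma(P^0)=0$, and all entries are positive since $P^0(1\mid j)=2\alpha\lambda^{j-1}$.

Apart from the nine chosen ones, three kinds of single-action inequalities are tight at $P^*$. Each is strict at $P^0$:

- $P(1\mid j)\le\lambda P(1\mid j+1)$ is strict because the first column is positive and increasing.
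- $P(3\mid j+1)\le\lambda P(3\mid j)$, for $j\in\{0,3\}$, has slack $\lambda^j(\lambda^2-1)\alpha$.
- $P(2\mid j+1)\le\lambda P(2\mid j)$, for $j\in\{1,4\}$, has slack $\lambda^{j-2}(\lambda^2-1)\alpha$.

The remaining single-action inequalities stay strict for small $\alpha$. The inequality for a set of two or more actions is a sum of single-action inequalities for one ordered pair of rows. The nine tight inequalities use distinct ordered pairs, so every such sum is strict.

Fix a linear right inverse $D$ of $\gamma$, with values in tables with zero row sums. For small $\delta\ge0$, the table $P=P^0+\delta D(1,\dots,1)$ satisfies $\gamma_i(P)=\delta$. By continuity it keeps positivity and all the strict inequalities. Extend it by repeating row $0$ on lower levels and row $5$ on higher levels. The new inequalities are strict because $\lambda>1$.

This scheme earns $9\delta$. No oblivious private scheme earns more, since it has $\gamma_i\le\delta$ for each $i$. ∎

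### C.2 Proof of Lemma 5.2

**Equations.** Fix an exponential-time machine and an input. Its computation tableau is a circuit of NOR gates and constants with bounded fan-out. Gates have names of polynomial length, and the type and neighbors of a gate can be found in polynomial time.

Introduce a variable in $[0,1]$ for each gate. For a gate $Y=\mathrm{NOR}(X,X')$, introduce new variables $S_1,S_2,S_3\in[0,1]$ and impose
$$Y+X+S_1=1,\qquad Y+X'+S_2=1,\qquad Y+X+X'+S_3=2.$$
For Boolean $X,X'$, these have a unique solution, and it gives $Y$ the correct value. Add equations that fix the constants and set the output to $1$. The system is solvable exactly when the machine accepts.

Each equation $E$ says that a sum of $|E|\le4$ terms equals $b_E\in\{0,1,2\}$. Each variable occurs a bounded number of times.

**A multigraph.** A *copy vertex* has one edge of each color and demand $\xi_3+\xi_4$. It satisfies (3) exactly when its shares, in order of color, are $(t,t,1-t,1-t)$ for some $t\in[0,1]$. An edge of any color between two copy vertices says that their parameters sum to one.

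For a variable $X$ with $k$ occurrences, create copy vertices $X_i^+,X_i^-$ for $i\in\mathbb Z_k$. Join $X_i^+$ to $X_i^-$ by edges of colors $2$ and $3$. Join $X_i^-$ to $X_{i+1}^+$ by an edge of color $4$. These edges say precisely that all $X_i^+$ have a common parameter $t$ and all $X_i^-$ have parameter $1-t$. We regard $t$ as the value of $X$.

For each equation $E$, create vertices $E^+$ and $E^-$ with demands $b_E\xi_1$ and $(|E|-b_E)\xi_1$. If the $i$-th occurrence of $X$ is in $E$, add edges $X_i^-E^+$ and $X_i^+E^-$ of color $1$. From them $E^+$ receives share $t$ and $E^-$ receives share $1-t$. Condition (3) at either vertex is therefore equation $E$. So the instance is feasible exactly when the machine accepts.

Let $K$ be the total number of occurrences. The demands sum to $K\xi_1+2K(\xi_3+\xi_4)$, and the edge forms sum to $2K\xi_1+K(\xi_2+\xi_3+\xi_4)$. These agree because $\xi_1+\xi_2=\xi_3+\xi_4$. So the instance is balanced.

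**Embedding.** An edge of color $i$ can be replaced by a path of color $i$ whose interior vertices have demand $\xi_i$. This preserves feasibility and balance. It remains to route such paths in a cube.

Give vertices and edges $b$-bit names, with $b$ as large as needed. Number the edges at each vertex from $1$ to at most $4$. Let $r=2b+5$, and split a point of $Q_r$ into fields of lengths $b,4,b,1$. Write $\mathbf 1_i$ for the $i$-th unit vector of length four.

Place vertex $x$ at $(x,0,0,0)$. Suppose $e$ is the $i$-th edge at $x$ and the $i'$-th edge at $x'$. Route it from $(x,0,0,0)$ to $(x',0,0,0)$ through
$$(x,\mathbf 1_i,0,0),\ (x,\mathbf 1_i,e,0),\ (x,\mathbf 1_i,e,1),\ (x',\mathbf 1_{i'},e,1),\ (x',\mathbf 1_{i'},e,0),\ (x',\mathbf 1_{i'},0,0),$$
flipping the differing bits from left to right between consecutive points. The path is simple because $x\ne x'$.

An interior point determines its edge. If its last bit is $1$, the third field names the edge. Otherwise the first two fields identify it. The paths are therefore internally disjoint. Membership, colors and demands can be found in polynomial time by recomputing the one candidate path. ∎

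### C.3 Proof of Lemma 5.3

Let $P$ and $D$ be as in Appendix C.1, and let $\pi$ be any private scheme. For each cell $c$, let $\pi_c(a\mid j)$ be the uniform average of $\pi(a\mid\theta)$ over $c\cap L_{\ell+j}$. By Lemmas 2.1 and 4.1(b), the slacks
$$\sigma_i(c)=\delta-\gamma_i(\pi_c)$$
are nonnegative. Write $\|\sigma(c)\|$ for their sum. By Lemma 5.1(a), there is $y(c)\in V$ with
$$\pi_c=P+g^{y(c)}-D\sigma(c).\tag{4}$$

By the definition of $\mu^s$, the payoff is
$$\Gamma(\bar\pi)=\sum_cq(c)\Gamma(\pi_c)+\tau\sum_{c,j}s_j(c)\sum_aw(a,j)\pi_c(a\mid j).$$
In the first sum, $\Gamma(\pi_c)=9\delta-\|\sigma(c)\|$. Substitute (4) in the second. The contribution of $P$ vanishes because $\sum_cs_j(c)=0$. By the choice of $\Phi$, the tables $g^{y(c)}$ contribute $\tau\Psi(y)$, where
$$\Psi(y)=\sum_{x\in G}B_x\big(y(x)\big)-\sum_{e\in G}y_{\chi(e)}(e).$$
Since $s_j(c)=O(1)$, we obtain
$$\Gamma(\bar\pi)-9\delta=-\sum_cq(c)\|\sigma(c)\|+\tau\Psi(y)+\tau\cdot O\Big(\sum_c\|\sigma(c)\|\Big).\tag{5}$$

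**Feasible instances.** Let the splitting $z$ satisfy (3). Then
$$\Psi(y)=\sum_{e\in G}\sum_{x\in e}z_{x,e}\big(y_{\chi(e)}(x)-y_{\chi(e)}(e)\big).$$
Fix $i\le4$, and let $a,j$ be such that $\gamma_i(P)=P(a\mid j)-\lambda P(a\mid j+1)$. For $x\in e$, Lemmas 2.1 and 4.1(b) give
$$\pi_x(a\mid j)\le\lambda\pi_e(a\mid j+1)+\delta=\pi_e(a\mid j)+\sigma_i(e).$$
For $i=1,2,3,4$, the entry $g^y(a\mid j)$ equals $\lambda y_1$, $y_2$, $\lambda^4y_3$ and $\lambda^3y_4$, respectively. So (4) gives
$$y_i(x)-y_i(e)\le O\big(\|\sigma(x)\|+\|\sigma(e)\|\big).$$
Degrees are at most four, so $\Psi(y)\le O(\sum_c\|\sigma(c)\|)$. Since $q(c)\ge2^{-n}$ and $\tau=8^{-n}$, the right side of (5) is nonpositive for large $n$. Hence $\mathrm{OPT}=9\delta=\mathrm{OBL}$.

**Infeasible instances.** As $z$ ranges over splittings, the left sides of (3) form a compact convex set that does not contain $(B_x)_x$. A separating hyperplane gives vectors $y(x)\in V$, for $x\in G$, with
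$$\sum_{x\in G}B_x\big(y(x)\big)>\sum_{e\in G}\max_{x\in e}y_{\chi(e)}(x).\tag{6}$$

We extend $y$ to all cells. Put $y(x)=0$ at the other vertices of $Q_r$. For an edge $e$ of $Q_r$, start from the coordinatewise maximum of the vectors at its ends. Restore $y_1+y_2=y_3+y_4$ by raising one coordinate on the smaller side. Each side has two coordinates, so for $e\in G$ we can leave coordinate $\chi(e)$ unchanged. Finally, for a large $M$, put $y=M(1,1,1,1)$ on top cells and $y=-M(1,1,1,1)$ on bottom cells.

By (6), $\Psi(y)>0$. By Lemma 4.1(a), $y(c)\le y(c')$ coordinatewise whenever $\theta\lessdot\theta'$ lie in cells $c,c'$.

For a small $\eta>0$, define
$$\pi(\cdot\mid\theta)=P(\cdot\mid j)+\eta\,g^{y(c)}(\cdot\mid j)\qquad\text{for }\theta\in c\cap L_{\ell+j},\ 0\le j\le5,$$
and let $\pi=P$ on other levels. On a pair $\theta\lessdot\theta'$, the inequalities corresponding to $\gamma_1,\dots,\gamma_4$ reduce to $y_i(c)\le y_i(c')$. Those corresponding to $\gamma_5,\dots,\gamma_9$ reduce to $y_0(c)\le y_0(c')$. All of these hold.

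Positivity and the other privacy inequalities with $W\ne\emptyset$ are strict at $\eta=0$, so they hold for small $\eta$. Thus $\pi$ is private. It has $\sigma(c)=0$ in every cell, and (5) gives
$$\mathrm{OPT}\ge9\delta+\eta\tau\Psi(y)>\mathrm{OBL}.\qquad∎$$
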